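\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Barrier Functions against a Clairvoyant Adversary:\\ Logarithmic Preview Characterizes Robust Safety of Affine Stochastic Difference Inclusions with Log-Concave Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that some trajectory of a stochastic difference inclusion reaches an unsafe set. Under this notion of safety, the adversary who resolves the set-valued dynamics is clairvoyant: its choices may depend on future random inputs. Supermartingale barrier functions do not bound this probability in general. An earlier barrier theorem for it requires a set-valued map with a convex graph and a concave barrier.

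We dispense with both conditions for inclusions on $\Real^n$ that are affine in the state and polynomial of degree $r$ in i.i.d.\ inputs with a log-concave density, when all safe states have seminorm at most $R$. Let the adversary scale the state by a factor in $[1,e^\eps]$ at each step, and enlarge the unsafe set by $\eta$, where $0<\eps\le1$ and $0<\eta\le R$. We prove that a preview of $L=O(r^2\eps^{-2}\log(2n)+\eps^{-1}\log(R/\eta))$ inputs then achieves the clairvoyant violation probability of the original system, up to a factor $1+3e^{-c\eps^2L/r^2}$. The constants are absolute and the horizon may be infinite. Consequently, supermartingale barrier functions with a buffer of inputs are necessary and sufficient for robust safety of these systems. The term $\eps^{-2}\log n$ is optimal already for $r=1$. With fair coins as inputs, a preview exponential in $n$ can be needed.
\end{abstract}

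\section{Introduction}

A stochastic difference inclusion $x^+\in G(x,v)$ combines a random input $v$ with a choice made by an adversary. Its probability of failure depends on what the adversary knows. Ghanbarpour and Sankaranarayanan~\cite{GS} adopt the most demanding convention. They draw the input sequence first, and count it as a failure if \emph{any} trajectory driven by it enters the unsafe set $X_u$. This is the appropriate convention when the set-valued part stands for unmodeled effects that may be correlated with later inputs. It makes the adversary clairvoyant.

A barrier function need not be a supermartingale along a trajectory that depends on the future. In~\cite{GS} this obstacle is overcome when $G$ has a convex graph and the barrier is concave. Convexity of the graph is restrictive, since it typically fails once the adversary chooses a coefficient of the state or of the input. Indeed, both numerical examples of~\cite{GS} have the form
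\begin{equation}\label{eq:sys}
\Sigma:\qquad x^+\in G(x,v):=\{A(u,v)x+b(u,v):\ u\in U\},\qquad x\in\Real^n,\ v\in\Real^m,
\end{equation}
and neither has a convex graph.

Our goal is to determine how much of the future such an adversary needs, and to turn the answer into a characterization of safety. We consider~\eqref{eq:sys} with $A$ and $b$ polynomial of degree $r$ in i.i.d.\ log-concave inputs, and with $X_u\supseteq\{\|x\|>R\}$. Let $P_\infty$ be the clairvoyant violation probability. Let $P_L^{\eps,\eta}$ be the violation probability for an adversary who sees only $L$ inputs ahead, but who may scale the state by a factor in $[1,e^\eps]$ at each step and only has to come within $\eta$ of $X_u$. Our main result, Theorem~\ref{thm:main}, states that for $0<\eps\le1$ and $0<\eta\le R$,
\begin{equation}\label{eq:L}
L\ \ge\ C\left(\frac{r^2\log(2n)}{\eps^2}+\frac{\log(R/\eta)}{\eps}\right)
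\end{equation}
implies
\begin{equation}\label{eq:main}
P_\infty\le(1+3\zeta)\,P_L^{\eps,\eta},\qquad \zeta:=e^{-c\eps^2L/r^2}.
\end{equation}
Here $C$ and $c$ are absolute constants. The preview does not depend on the matrices, the set $U$, the input dimension or the horizon, and no stability, controllability or invertibility is assumed. The error is multiplicative, so the bound remains informative for rare failures.

We first define barrier functions that carry a buffer of inputs, and then compare clairvoyant and causal players in a game on matrix products. This comparison yields~\eqref{eq:main}, and with it a necessary and sufficient barrier condition for robust safety (Theorem~\ref{thm:char}). It also yields a certificate on the state space alone and a stability criterion. Finally, we show that the term $\eps^{-2}\log n$ cannot be improved (Theorem~\ref{thm:lower}) and that the assumption on the input law cannot be dropped (Example~\ref{ex:coin}).

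\subsection{Related Work}

Supermartingale bounds on exit probabilities go back to Kushner~\cite{Kushner}, and Prajna et al.~\cite{PJP} developed them into barrier certificates. Necessary and sufficient certificates are now available for Markov systems; see Abate et al.~\cite{AGR}, Xue and Ong~\cite{XO}, and Xue~\cite{Xue}. For stochastic difference inclusions, Teel et al.~\cite{THS} prove a converse Lyapunov theorem for causal solutions, and Grammatico et al.~\cite{GST} show that causality matters for robustness. All of these certificates concern adapted trajectories. The closest work to ours is~\cite{GS}. Its conditions are sufficient only, but they need neither affine dynamics nor log-concave inputs, so neither result contains the other.

Liu and Ozay~\cite{LO} quantify the value of preview for the safety of linear systems with bounded disturbances. Lin et al.~\cite{Lin} compare predictive control with the clairvoyant optimum. In both cases the required preview depends on quantitative properties of the given system. For games defined by finite automata, Klein and Zimmermann~\cite{KZ} show that exponential lookahead can be necessary, and Example~\ref{ex:coin} is in that spirit. Information relaxation~\cite{BSS} bounds a causal value by a clairvoyant one, whereas we need the opposite inequality. To our knowledge, no system-independent comparison such as~\eqref{eq:main} was known.

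Our proof uses Auerbach bases, known in online optimization as barycentric spanners~\cite{AK}. Paying a dimensional factor once per long product is familiar from approximations of the joint spectral radius~\cite{BN}. The analytic input is the dilation inequality of Nazarov, Sodin and Volberg~\cite{NSV,Fradelizi}, whose use together with the Remez inequality is standard. Lemma~\ref{lm:amp} is an analogue, for controlled matrix products, of the blowing-up lemma~\cite{Marton} and of its online versions~\cite{EMM}.

\medskip
\noindent\textbf{Notation.} Logarithms are natural, and $\log0=-\infty$. For a subset $E$ of a line, $|E|$ is its length. We write $\Ex[Y;\calE]$ for the expectation of $Y$ restricted to an event $\calE$. The horizon $N$ is a positive integer or $\infty$, and $k\le N$ always refers to a finite $k$. We abbreviate upper and lower semicontinuous to usc and lsc.

\section{Preliminaries}

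In this section, we fix the class of systems and define the two kinds of adversary.

\subsection{Affine Stochastic Difference Inclusion}

\begin{assum}\label{ass:poly}
The set $U$ is a nonempty compact metric space. The entries of $A(u,v)$ and $b(u,v)$ are polynomials in $v$ of degree at most $r$, where $r\ge1$, with coefficients continuous in $u$.
\end{assum}

\begin{assum}\label{ass:lc}
The inputs $v_0,v_1,\ldots$ are i.i.d., and their law $\mu$ has a log-concave density on $\Real^m$.
\end{assum}

\begin{assum}\label{ass:set}
The unsafe set $X_u$ is Borel and contains $\{x:\|x\|>R\}$ for a seminorm $\|\cdot\|$ and some $R>0$.
\end{assum}

These assumptions are in force unless stated otherwise. They cover switched and polytopic linear systems with additive and multiplicative Gaussian or uniform noise. The safe set may be nonconvex, and a seminorm allows constraints on an output only.

We use two margins. For $\eps\ge0$, the system $\Sigma^\eps$ is
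\[
x_{k+1}=g_k\big(A(u_k,v_k)x_k+b(u_k,v_k)\big),\qquad u_k\in U,\quad g_k\in[1,e^\eps].
\]
We call $u_k$ the control and $g_k$ the gain, and denote the set-valued map by $G^\eps$. For $\eta>0$, let $X_u^\eta$ be the open set of points $x$ with $\|x-y\|<\eta$ for some $y\in X_u$. The pair $(\Sigma^\eps,X_u^\eta)$ again satisfies the assumptions, and applying the margins twice gives $(\Sigma^{2\eps},X_u^{2\eta})$.

\subsection{Probabilistic Safety and Preview}

\begin{defn}[Clairvoyant Violation Probability]
$P_\infty(x)$ is the probability of the set of input sequences for which some trajectory of $\Sigma$ from $x_0=x$ has $x_k\in X_u$ for some $k\le N$. The same quantity for $(\Sigma^\eps,X_u^\eta)$ is denoted by $P_\infty^{\eps,\eta}(x)$.
\end{defn}

For $x\notin X_u$, this is the probability used in \cite[Definition~14]{GS}. Measurability is discussed in Appendix~\ref{app:meas}.

\begin{defn}[Preview]
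A strategy has preview $L\ge1$ if $(u_k,g_k)$ is a Borel function of $v_0,\ldots,v_{k+L-1}$ and of a random seed independent of the inputs. $P_L^{\eps,\eta}(x)$ is the supremum, over such strategies, of the probability that the trajectory of $\Sigma^\eps$ from $x$ has $x_k\in X_u^\eta$ for some $k\le N$.
\end{defn}

Preview $1$ describes the usual causal adversary, who sees the current input.

\begin{exmp}[Guessing a Sign]
Let $(x^1,x^2,x^3)^+=(0,\,ux^1,\,vx^2)$, with $u\in[-1,1]$ and $v$ uniform on $[-2,2]$. Let $X_u=\{x^3>1\}\cup\{\|x\|_\infty>2\}$. From $(1,0,0)$ the system fails exactly when $u_0v_1>1$. A causal adversary succeeds with probability at most $1/4$, whereas $P_\infty=1/2$.
\end{exmp}

\section{Barrier Functions}

An adversary with preview is a causal adversary for a system whose inputs pass through a buffer. We impose the usual supermartingale condition on that system. Write $w=(w_0,\ldots,w_{L-2})$ for the content of the buffer, let $w_{L-1}\sim\mu$ be a fresh input, and put $w^+=(w_1,\ldots,w_{L-1})$. For $L=1$ the buffer is empty. Let $X_o$ be a nonempty set of initial states.

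\begin{defn}[Buffered Barrier Function]
An $L$-barrier with margins $(\eps,\eta)$ and levels $\delta\ge0$, $\Delta>0$ is a family of nonnegative Borel functions $B_k(x,w)$, $k\le N$, such that for all $w$,
\begin{align}
\Ex\,B_0(x,v_0,\ldots,v_{L-2})&\le\delta &&\text{if } x\in X_o,\nonumber\\
B_k(x,w)&\ge\Delta &&\text{if } x\in X_u^\eta,\nonumber\\
\Ex\Big[\sup_{y\in G^\eps(x,w_0)}B_{k+1}(y,w^+)\ \Big|\ w\Big]&\le B_k(x,w) &&\text{if } x\notin X_u^\eta,\ k<N.\label{eq:super}
\end{align}
\end{defn}

The following lemma is standard dynamic programming.

\begin{lem}\label{lm:barrier}
\emph{(i)} If such a barrier exists, then $P_L^{\eps,\eta}\le\delta/\Delta$ on $X_o$.

\emph{(ii)} For every $L\ge1$ there is an lsc $L$-barrier with margins $(\eps,\eta)$ and levels $\Delta=1$, $\delta=\sup_{X_o}P_\infty^{\eps,\eta}$. If $N=\infty$, it can be taken independent of $k$.
\end{lem}

\begin{proof}
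(i) Under a strategy with preview $L$, the state $x_k$ is determined by the seed and $v_0,\ldots,v_{k+L-2}$. By~\eqref{eq:super}, the process $B_k(x_k,v_k,\ldots,v_{k+L-2})$, stopped when $x_k$ enters $X_u^\eta$, is a nonnegative supermartingale. Apply the maximal inequality.

(ii) Let $V_0$ be the indicator of $X_u^\eta$, and put
\[
V_{j+1}(x,w)=\max\Big\{V_0(x),\ \Ex\Big[\sup_{y\in G^\eps(x,w_0)}V_j(y,w^+)\ \Big|\ w\Big]\Big\}.
\]
These functions increase with $j$ and are lsc by Fatou's lemma. By induction, $V_j(x,w)$ is at most the probability, given that the inputs begin with $w$, that some trajectory of $\Sigma^\eps$ from $x$ meets $X_u^\eta$ within $j$ steps. Indeed, once the first $L$ inputs are fixed, every $y\in G^\eps(x,w_0)$ is an admissible first move. Take $B_k=V_{N-k}$ if $N<\infty$. Otherwise take $B_k=\sup_jV_j$ and use monotone convergence.
\end{proof}

\begin{rem}
Part (i) concerns preview and part (ii) concerns clairvoyance, so the lemma alone characterizes neither. The next two sections close this gap.
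\end{rem}

\section{Controlled Matrix Products}

In this section, we show that a player who sees one block of inputs at a time can imitate a clairvoyant player. It first guesses, which loses an exponential factor in probability. It then recovers this factor by accepting a slightly smaller payoff.

\begin{defn}[Product Game]
The game has $q$ rounds and $T=q\ell$ inputs. In round $j$, a block $\omega_j$ of $\ell$ fresh inputs is revealed. The player then chooses $\gamma_j$ in a fixed nonempty compact metric space, which may depend on $j$, and
\[
y_j=M_j(\gamma_j,\omega_j)\,y_{j-1},\qquad y_0=1\in\Real .
\]
The matrix $M_1$ is $n\times1$ and the others are $n\times n$. Their entries are polynomials of degree at most $r$ in each single input, with coefficients continuous in $\gamma_j$. The payoff is $F=\log\|y_q\|$. We put
\[
F^*=\max_{\gamma_1,\ldots,\gamma_q}F,\qquad \theta(t)=\sup\Prob(F\ge t),
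\]
where the supremum is over Borel strategies $\gamma_j=\gamma_j(\omega_1,\ldots,\omega_j)$.
\end{defn}

\begin{lem}[Guessing]\label{lm:guess}
For every real $t$, $\ \Prob(F^*\ge t)\le n^q\,\theta(t-q\log n)$.
\end{lem}

\begin{proof}
Every nonempty compact $K\subset\Real^n$ contains points $z_1,\ldots,z_n$, not necessarily distinct, such that
\begin{equation}\label{eq:spanner}
\max_K\nu\le n\max_i\nu(z_i)\qquad\text{for every seminorm }\nu .
\end{equation}
To see this, choose in $K$ a basis of its span with determinant of largest modulus. By Cramer's rule, all points of $K$ have coordinates in $[-1,1]$ in this basis.

Define the random seminorms and their tail probabilities
\[
\nu_j(y)=\max_{\gamma_{j+1},\ldots,\gamma_q}\|M_q\cdots M_{j+1}y\|,\qquad
\Theta_j(y)=\Prob\big(\nu_j(y)\ge e^tn^{-j}\big),\qquad 0\le j\le q .
\]
Each $\Theta_j$ is usc. We have $\nu_{j-1}(y)=\max_K\nu_j$, where $K$ is the set of all $M_j(\gamma,\omega_j)y$. The seminorm $\nu_j$ is independent of $\omega_j$. Conditioning on $\omega_j$ and using~\eqref{eq:spanner} with a union bound gives
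\[
\Theta_{j-1}(y)\le n\,\Ex\max_\gamma\Theta_j\big(M_j(\gamma,\omega_j)y\big).
\]
Let the player choose a maximizing $\gamma$ in every round. Then
$\Prob(F^*\ge t)=\Theta_0(1)\le n^q\,\Ex\,\Theta_q(y_q)=n^q\,\Prob(F\ge t-q\log n)$.
\end{proof}

For the second step we need a class of functions that is preserved by dynamic programming. Put $\kappa=4r$. Let $\calR$ consist of the usc functions $f:\Real^m\to[-\infty,\infty)$ such that
\begin{equation}\label{eq:remez}
\sup_If\le\kappa+\frac1{|E|}\int_Ef
\end{equation}
for every nondegenerate segment $I$ and every Borel $E\subseteq I$ with $|E|\ge|I|/2$.

Reveal the inputs of the game one at a time. A \emph{position} is the list of the inputs revealed and the choices made so far. Its \emph{value} is defined backwards from $F$, by maximizing over each choice and averaging over each input.

\begin{lem}\label{lm:value}
The value is a usc function of the position. As a function of any one revealed input, with the rest of the position fixed, it belongs to $\calR$.
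\end{lem}

\begin{lem}\label{lm:tails}
There is an absolute constant $C_0\ge1$ with the following property. Let $f\in\calR$, $v\sim\mu$ and $Y=f(v)$. Either $Y=-\infty$ almost surely, or $Y$ is integrable and, for $0\le p\le1/(2\kappa)$,
\begin{align}
\Ex\,e^{\pm p(Y-\Ex Y)}&\le e^{C_0\kappa^2p^2},\label{eq:mgf}\\
\Ex\big[e^{p(Y-s)};\,Y>s\big]&\le C_0\,\Prob(Y>s)\qquad\text{for all } s\ge\Ex Y.\label{eq:over}
\end{align}
\end{lem}

Both lemmas are proved in Appendix~\ref{app:remez}. Inequality~\eqref{eq:over} controls the overshoot of a level however unlikely that level is, which is what makes the next bound multiplicative.

\begin{lem}[Amplification]\label{lm:amp}
Let $0<s\le\kappa T$ and $\alpha=\exp\big(-s^2/(4C_0\kappa^2T)\big)$. For every real $t$,
\[
\theta(t-2s)\ge1-\alpha\qquad\text{or}\qquad\theta(t)\le\frac{C_0\alpha}{1-\alpha}\,\theta(t-2s).
\]
\end{lem}

\begin{proof}
Put $p=s/(2C_0\kappa^2T)$. Then $p\le1/(2\kappa)$ and $\alpha=\exp(C_0\kappa^2p^2T-ps)$. Call a choice greedy if it maximizes the value.

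Fix a strategy. Let $W_0$ be the initial value, $W_j$ the value just after the $j$th input is revealed, and $\calF_j$ the $\sigma$-algebra of the first $j$ inputs. A choice never raises the value, and a greedy choice preserves it. Hence $F\le W_T$ and $\Ex[W_j\mid\calF_{j-1}]\le W_{j-1}$, with equalities under greedy play. By Lemma~\ref{lm:value}, we may apply Lemma~\ref{lm:tails} to $W_j$ conditionally on $\calF_{j-1}$. This gives
\begin{equation}\label{eq:step}
\Ex\big[e^{pW_j}\mid\calF_{j-1}\big]\le e^{C_0\kappa^2p^2}e^{pW_{j-1}} .
\end{equation}
Under greedy play from a position of finite value, the values stay finite almost surely and~\eqref{eq:step} also holds with $-p$ in place of $p$. Markov's inequality then shows:
\begin{equation}\label{eq:greedy}
\text{from a value at least } t-s,\text{ greedy play gives } F\ge t-2s \text{ with probability at least } 1-\alpha .
\end{equation}
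If $W_0\ge t-s$, this is the first alternative.

Otherwise let $\tau$ be the first $j$ with $W_j>t-s$, and $\tau=\infty$ if there is none. Then $\tau\ge1$, and $F\ge t$ forces $\tau\le T$. Applying~\eqref{eq:step} after time $\tau$ gives
\[
\Prob(F\ge t)\le\Ex\big[e^{p(W_T-t)};\,\tau\le T\big]\le\alpha\sum_{j=1}^T\Ex\big[e^{p(W_j-(t-s))};\,\tau\ge j,\ W_j>t-s\big].
\]
The event $\{\tau\ge j\}$ belongs to $\calF_{j-1}$, and on it $\Ex[W_j\mid\calF_{j-1}]\le t-s$. By~\eqref{eq:over}, the $j$th term is at most $C_0\Prob(\tau=j)$. Thus $\Prob(F\ge t)\le C_0\alpha\,\Prob(\tau\le T)$.

Now follow the given strategy until time $\tau$, and play greedily from then on. By~\eqref{eq:greedy}, $\theta(t-2s)\ge(1-\alpha)\Prob(\tau\le T)$. Combining the two bounds and taking the supremum over strategies gives the second alternative.
\end{proof}

\begin{lem}[Comparison]\label{lm:compare}
Let $0<\eps\le1$ and $\beta=\eps^2/(800C_0\kappa^2)$. Suppose that $\beta\ell\ge\log(2C_0n)$. Then for every real $t$,
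\[
\theta(t-\eps T/4)\ge1-e^{-\beta T}\qquad\text{or}\qquad\Prob(F^*\ge t)\le e^{-\beta T}\,\theta(t-\eps T/4).
\]
\end{lem}

\begin{proof}
The hypothesis gives $2C_0n^q\le e^{\beta T}$, and so $q\log n\le\beta T\le\eps T/20$. Apply Lemma~\ref{lm:amp} at the level $t-q\log n$ with $s=\eps T/10$. Here $\alpha=e^{-2\beta T}\le1/2$ and $q\log n+2s\le\eps T/4$. Since $\theta$ is nonincreasing, the first alternative there implies the first one here. In the second alternative, Lemma~\ref{lm:guess} gives $\Prob(F^*\ge t)\le2C_0n^qe^{-2\beta T}\theta(t-\eps T/4)$, which suffices.
\end{proof}

\section{Barrier Functions against a Clairvoyant Adversary}

Throughout this section, $0<\eps\le1$, $0<\eta\le R$, and $L$ is an integer satisfying~\eqref{eq:L}. We take $\ell=\lfloor L/4\rfloor$ and $c=1/(51200\,C_0)$, so that $\zeta=e^{-\beta L/4}$. We fix the absolute constant $C$ so large that~\eqref{eq:L} implies
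\begin{equation}\label{eq:const}
\beta\ell\ge4+\log(2C_0n),\qquad
\frac{20R}{\eps}e^{-\eps L/10}<\frac\eta2,\qquad
\frac{32}{\eps}e^{-\eps L/20}\le\zeta .
\end{equation}
This is possible because $\beta/4\le\eps/40$ and $\eps L\ge C\eps^{-1}\log2+C\log(R/\eta)$. The first inequality also gives $\zeta\le e^{-4}$.

Fix an initial state $x$. Write $A_j=A(u_j,v_j)$, and $b_j=b(u_j,v_j)$ for $j\ge1$. Absorb the initial state into $b_0=A_0x+b(u_0,v_0)$. For $k\ge1$, the trajectories of $\Sigma^\eps$ are
\begin{equation}\label{eq:expand}
x_k=\sum_{j=0}^{k-1}g_j\cdots g_{k-1}\,z_{j,k},\qquad z_{j,k}:=A_{k-1}\cdots A_{j+1}b_j .
\end{equation}
We call $a=k-1-j$ the \emph{age} of $z_{j,k}$. Let $\calM$ be the event that, for some controls and some $j<k\le N$, a term of age $a\ge L$ satisfies
\[
\|z_{j,k}\|\ge Re^{-\eps a/10}.
\]
Outside $\calM$, every trajectory forgets its distant past.

\begin{lem}\label{lm:recent}
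$P_\infty(x)\le P_L^{0,\eta}(x)+\Prob(\calM)$.
\end{lem}

\begin{proof}
We may assume $x\notin X_u$. Set all gains to $1$, and let $\hat x_k$ be the sum of the terms of age less than $L$ in~\eqref{eq:expand}. It depends only on the controls and inputs at times in $J_k=[\max(0,k-L),\,k-1]$. Outside $\calM$, for all controls and all $1\le k\le N$, we have by~\eqref{eq:const}
\begin{equation}\label{eq:forget}
\|x_k-\hat x_k\|\le\sum_{a\ge L}Re^{-\eps a/10}\le\frac{20R}\eps e^{-\eps L/10}<\frac\eta2 .
\end{equation}
Let $\calE_k$ be the event that some controls put $\hat x_k$ in $X_u^{\eta/2}$. Let $k^*$ be the first $k\le N$ for which $\calE_k$ occurs, if there is one. An adversary with preview $L$ knows $k^*$, and all inputs in $J_{k^*}$, by the beginning of $J_{k^*}$. During $J_{k^*}$ it plays controls that minimize the distance from $\hat x_{k^*}$ to $X_u$. At other times it plays a fixed control.

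Suppose that some trajectory reaches $X_u$ and that $\calM$ does not occur. By~\eqref{eq:forget}, $k^*$ exists. By~\eqref{eq:forget} again, our adversary has $x_{k^*}\in X_u^\eta$.
\end{proof}

The event $\calM$ still involves clairvoyant controls. To bound it, divide time into blocks $[i\ell,(i+1)\ell)$, $i\ge0$. A \emph{block strategy} makes its choices in each block from the seed and the inputs up to the end of that block. Let $Q$ be the supremum, over block strategies for $\Sigma^\eps$, of the probability that $\|x_k\|>R$ for some $k\le N$. Block strategies have preview $L$, so Assumption~\ref{ass:set} gives $Q\le P_L^{\eps,\eta}(x)$.

\begin{lem}\label{lm:memory}
If $Q<(1-\zeta)^2$, then $\Prob(\calM)\le\zeta Q$.
\end{lem}

\begin{proof}
\emph{Step 1: windows.} The window $(i,q)$ consists of the blocks $i,\ldots,i+q-1$. We consider only windows with $T=q\ell>L$ and $(i+q-1)\ell<N$. In particular $q\ge5$.

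Each window carries a product game. In every round, the player chooses the controls of the current block. In the first round it also chooses a time $j$ in block $i$. In the last round it also chooses $k\le N$ with $k-1$ in block $i+q-1$. Grouping the factors of $z_{j,k}$ by blocks defines $M_1,\ldots,M_q$, with $y_q=z_{j,k}$. The age of this term satisfies
\[
3T/5\le(q-2)\ell\le a<T .
\]
Every term of age at least $L$ arises in this way from one of the windows considered. Therefore
\begin{equation}\label{eq:cover}
\calM\subseteq\bigcup_{i,q}\big\{F^*_{i,q}\ge\log R-\eps T/10\big\}.
\end{equation}
Say that a window is \emph{won} if $\|y_q\|\ge Re^{-7\eps T/20}$. Let $\theta_{i,q}$ be the supremum of the probability of winning it. Note that $7/20=1/10+1/4$.

\emph{Step 2: a won window causes a violation.} Take finitely many disjoint windows and a strategy in each. Play these strategies, with a fixed control outside the windows. Independently of the inputs, draw the gains i.i.d.\ and uniformly from $[e^{3\eps/4},e^\eps]$. This interval lies in $[1,3]$ and has length at least $\eps/4$. The result is a block strategy, in which the random gains prevent cancellation in~\eqref{eq:expand}.

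Condition on an input sequence for which some window is won, with chosen times $j,k$. Condition also on all gains except $g_{j-1}$ and $g_j$. Then
\[
x_k=g_j(g_{j-1}y+z)+y',\qquad z=g_{j+1}\cdots g_{k-1}z_{j,k},
\]
where $y,y',z$ are fixed vectors, and the term $g_{j-1}y$ is absent if $j=0$. With $\sigma=e^{-\eps L/20}$,
\[
\|z\|\ge e^{(3\eps/4)(3T/5)}Re^{-7\eps T/20}=Re^{\eps T/10}\ge R/\sigma^2 .
\]
The identity $(g'-g)z=g'(gy+z)-g(g'y+z)$ shows that the set of $g\in[1,3]$ with $\|gy+z\|\le\sigma\|z\|$ has diameter at most $6\sigma$. If $g_{j-1}$ avoids this set, or if $j=0$, the vector multiplying $g_j$ has seminorm greater than $R/\sigma$. The set of $g_j$ with $\|x_k\|\le R$ then has diameter at most $2\sigma$. So $\|x_k\|\le R$ has conditional probability at most $32\sigma/\eps\le\zeta$.

\emph{Step 3: summation.} Disjoint windows are won independently. Taking the supremum over their strategies in Step~2, we obtain for every finite family of disjoint windows
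\[
H:=1-\prod(1-\theta_{i,q})\le\frac Q{1-\zeta}<1-\zeta .
\]
In particular, each $\theta_{i,q}<1-\zeta\le1-e^{-\beta T}$. Hence the second alternative of Lemma~\ref{lm:compare} holds in every window, with $t=\log R-\eps T/10$. Moreover,
\[
\sum\theta_{i,q}\le\prod(1-\theta_{i,q})^{-1}-1=\frac H{1-H}\le\frac{2Q}\zeta ,
\]
and this bound passes to infinite disjoint families. For fixed $q$, the windows split into $q$ disjoint families according to $i$ modulo $q$. Also $e^{-\beta q\ell}\le e^{-2q}\zeta^2$, because $\beta\ell\ge4$ and $q\ell>L$. By~\eqref{eq:cover},
\[
\Prob(\calM)\le\sum_qe^{-\beta q\ell}\sum_i\theta_{i,q}\le\sum_{q\ge5}e^{-2q}\zeta^2\cdot q\cdot\frac{2Q}\zeta\le\zeta Q. \qedhere
\]
\end{proof}

\begin{thm}[Preview Matches Clairvoyance]\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds. Consider the system $\Sigma$ under Assumptions~\ref{ass:poly}--\ref{ass:set}. Let $0<\eps\le1$, $0<\eta\le R$, and let the integer $L$ satisfy~\eqref{eq:L}. Then, for every initial state $x$ and every horizon $N\le\infty$,
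\[
P_\infty(x)\le\big(1+3e^{-c\eps^2L/r^2}\big)\,P_L^{\eps,\eta}(x).
\]
\end{thm}

\begin{proof}
If $Q<(1-\zeta)^2$, Lemmas~\ref{lm:recent} and~\ref{lm:memory} give $P_\infty\le(1+\zeta)P_L^{\eps,\eta}$. Otherwise,
$(1+3\zeta)P_L^{\eps,\eta}\ge(1+3\zeta)(1-\zeta)^2\ge1$, since $\zeta\le1/5$.
\end{proof}

Call $\Sigma$ \emph{robustly $\rho$-safe} if $\sup_{X_o}P_\infty^{\eps,\eta}<\rho$ for some $\eps,\eta>0$.

\begin{thm}[Characterization of Safety]\label{thm:char}
Suppose that Assumptions~\ref{ass:poly}--\ref{ass:set} hold.
\begin{enumerate}
\item[(i)] Let $(\eps,\eta,L)$ be as in Theorem~\ref{thm:main}. If an $L$-barrier with margins $(\eps,\eta)$ and levels $\delta,\Delta$ exists, then $P_\infty\le(1+3\zeta)\delta/\Delta$ on $X_o$. Conversely, such a barrier exists whenever $P_\infty^{\eps,\eta}\le\delta/\Delta$ on $X_o$.
\item[(ii)] $\Sigma$ is robustly $\rho$-safe if and only if, for some $(\eps,\eta,L)$ as in Theorem~\ref{thm:main}, there is an $L$-barrier with margins $(2\eps,2\eta)$ and $(1+3\zeta)\delta/\Delta<\rho$.
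\end{enumerate}
\end{thm}

\begin{proof}
Part (i) combines Lemma~\ref{lm:barrier} and Theorem~\ref{thm:main}. For sufficiency in (ii), apply (i) to the pair $(\Sigma^\eps,X_u^\eta)$. For necessity, choose $\eps\le1$ and $\eta\le R$ with $\delta:=\sup_{X_o}P_\infty^{2\eps,2\eta}<\rho$. Take $L$ satisfying~\eqref{eq:L} and $(1+3\zeta)\delta<\rho$, and use Lemma~\ref{lm:barrier}(ii).
\end{proof}

The buffer can be exchanged for a multi-step condition on the functions $\lambda_k^B$ of~\cite{GS}. Here $\lambda_k^B(x)$ denotes the random supremum of $B(x_k)$ over the trajectories of $\Sigma^\eps$ from $x$, stopped on entering $X_u^\eta$.

\begin{cor}[Barriers on the State Space]
In the setting of Theorem~\ref{thm:main}, let $L$ be a multiple of $4$. Let $B:\Real^n\to[0,\infty)$ be Borel, with $B\ge\Delta>0$ on $X_u^\eta$. Suppose that $\Ex\lambda_{2L}^B\le B$ everywhere and $\max\{B,\Ex\lambda_L^B\}\le\delta$ on $X_o$. Then $P_\infty\le3\delta/\Delta$ on $X_o$.
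\end{cor}

\begin{proof}
Partition time into pieces in two ways, by cutting at the even or at the odd multiples of $L$. Consider an adversary for $\Sigma^\eps$ who learns the inputs of each piece at its beginning. The values of $B$ at the cuts, along the stopped trajectory, form a supermartingale whose first term has mean at most $\delta$. So this adversary reaches $X_u^\eta$ with probability at most $\delta/\Delta$. Block strategies are of this kind, and hence $Q\le\delta/\Delta$.

Each interval $J_k$ lies within a piece of at least one partition. For each partition, run the strategy of Lemma~\ref{lm:recent} using only those $k$ for which this is the case. That proof gives $P_\infty\le2\delta/\Delta+\Prob(\calM)$. We may assume $\delta/\Delta<1/3$, and then Lemma~\ref{lm:memory} applies.
\end{proof}

\begin{cor}[Stability]
Suppose that Assumptions~\ref{ass:poly} and~\ref{ass:lc} hold with $b=0$. Let $X_u=\{\|x\|>1\}$ for a norm, let $N=\infty$, and let $L$ satisfy~\eqref{eq:L} with $R=1$, $\eta=1/2$. If $P_L^{2\eps,1/2}(x)\to0$ as $x\to0$, then there is an almost surely finite random variable $Z$ such that all trajectories of $\Sigma$, causal or not, satisfy $\|x_k\|\le Ze^{-\eps k}\|x_0\|$ for all $k$.
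\end{cor}

\begin{proof}
For a basis vector $e_i$, let $Z_i$ be the supremum of $e^{\eps k}\|A_{k-1}\cdots A_0e_i\|$ over $k$ and the controls. Theorem~\ref{thm:main}, applied to $\Sigma^\eps$, gives $\Prob(Z_i>1/s)\le2P_L^{2\eps,1/2}(se_i)\to0$ as $s\downarrow0$. So each $Z_i$ is finite almost surely, and the claim follows by linearity.
\end{proof}

\section{Examples and Optimality}

We first show that a shorter preview can miss a failure that is certain.

\begin{thm}[Optimality of the Preview]\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. Let $n\ge2$, $0<\eps\le c_1$ and $1\le L\le c_1\eps^{-2}\log n$. Then some system on $\Real^n$ satisfying Assumptions~\ref{ass:poly}--\ref{ass:set}, with $r=1$, $b=0$, convex sets $G(x,v)$, $X_u=\{\|x\|_1>1\}$ and $N=\infty$, has
\[
P_\infty(se_1)=1\quad\text{for all } s>0,\qquad\text{and}\qquad\lim_{s\downarrow0}P_L^{\eps,1/2}(se_1)=0 .
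\]
\end{thm}

\begin{proof}
Let $v$ be uniform on $[1,2]^n$, and put $\xi^i=\log v^i-\Ex\log v^i$. Then $|\xi^i|\le\log2$. By the Marcinkiewicz--Zygmund inequality, there is an absolute $c_2\in(0,1]$ such that, for every $D\ge1$, the larger of two independent sums of $D$ copies of $\xi^1$ has mean at least $c_2\sqrt D$.

Let $K$ be a large absolute constant. It suffices to treat
\[
L\ge144K^2\log n,\qquad h=K\sqrt{L\log n},\qquad \eps=\frac{c_2^2\log n}{1000\,h}.
\]
Indeed, $P_L^{\eps,1/2}$ is nondecreasing in $L$ and $\eps$. Given a pair as in the theorem, replace $L$ by $\max\{L,\lceil144K^2\log n\rceil\}$. If $c_1$ is small, the displayed value of $\eps$ is then at least the given one. Note that $12K^2\log n\le h\le L/12$.

Let $U$ be the simplex of nonnegative $n\times n$ matrices whose entries sum to $1$. Put $H=8(h+1)\le16h$ and
\[
A(u,v)_{ii}=e^{\xi^i-2\eps}u_{ii},\qquad A(u,v)_{ii'}=e^{\xi^i-2\eps-H}u_{ii'}\quad(i\ne i').
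\]
This matrix is linear in $u$ and in $v$. Each coordinate grows at a random rate, and changing coordinates costs a factor $e^{-H}$.

\emph{The clairvoyant adversary.} Let $q=\lfloor\log_2n\rfloor\ge\frac12\log n$ and $D=\lceil(2H/(c_2q))^2\rceil\le8H^2/(c_2q)^2$. Divide time into epochs of $q$ rounds of $D$ steps. In each epoch, hold a knockout tournament among $2^q$ coordinates, where a match is won by the larger sum of $\xi^i_t$ over the current round. Given the rounds played so far, the remaining coordinates are equally likely to become champion. Hence the champion's sum over the epoch has mean at least $qc_2\sqrt D\ge2H$.

Using vertices of $U$, the adversary moves the state to the champion's coordinate at the first step of the epoch and keeps it there. The increments of $\log\|x\|_1$ over epochs are bounded below by i.i.d.\ variables with mean at least $H-2\eps qD$. This is positive, since
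\[
\frac H{qD}\ge\frac{c_2^2q}{8H}\ge\frac{c_2^2\log n}{256\,h}>2\eps .
\]
By the law of large numbers, $P_\infty(se_1)=1$.

\emph{An adversary with preview $L$.} Fix a strategy. Let $I_t$ be the first index of a largest diagonal entry of $u_t$, so that the other diagonal entries are at most $1/2$. Consider paths $\pi=(\pi_0,\ldots,\pi_{k-1})$ of coordinates, with $\pi_{-1}=1$. Let $S$ count the switches, that is, the times with $\pi_t\ne\pi_{t-1}$. Let $S'$ count the times with $\pi_t=\pi_{t-1}\ne I_t$. Expanding the matrix product gives
\begin{equation}\label{eq:paths}
\|x_k\|_1\le se^{-\eps k}\sum_\pi\exp\Big(\sum_{t<k}\xi_t^{\pi_t}-HS-S'\log2\Big).
\end{equation}

Divide time into blocks of length $L$, and let $k$ be a multiple of $L$. Put $\iota_0=\iota_1=1$. For $j\ge2$, let $\iota_j$ be the smallest of the most frequent values of $I_t$ in block $j-2$. Thus $\iota_j$ is determined by the seed and the inputs before block $j$. Let $Y_j$ be the sum of $\xi_t^{\iota_j}$ over block $j$. Call a time interval \emph{heavy} if the sum of some $\xi^i_t$ over it has modulus at least $h$. Let $Z_j$ be the largest number of disjoint heavy intervals in block $j$. The pairs $(Y_j,Z_j)$ are i.i.d., their law does not depend on the strategy, and $\Ex Y_j=0$.

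An interval with a coordinate sum of modulus at least $d(h+1)$ contains $d$ disjoint heavy intervals. Hence coordinate sums over $d$ disjoint intervals of block $j$ have total modulus at most $(h+1)(d+Z_j)$. Let $S_j$ and $S_j'$ be the contributions of block $j$ to $S$ and $S'$, equal to $0$ for $j<0$. Applying the last bound to $\pi$ and to the constant path $\iota_j$ gives
\[
\sum_{t\in\text{block }j}\xi_t^{\pi_t}-Y_j\le(h+1)(2+S_j+2Z_j).
\]
The left side vanishes if $\pi$ equals $\iota_j$ throughout block $j$. If it does not, then either $\pi$ switches in one of the blocks $j-2,j-1,j$, or $j\ge2$ and $S'_{j-2}\ge L/2$. In both cases $1\le S_{j-2}+S_{j-1}+S_j+2S'_{j-2}/L$. Summing over the blocks,
\[
\sum_{t<k}\xi_t^{\pi_t}\le\sum_{j<k/L}\big(Y_j+2(h+1)Z_j\big)+7(h+1)S+\frac{4(h+1)}LS' .
\]
We have $4(h+1)/L\le2/3<\log2$ and $\sum_\pi e^{-hS}\le(1+ne^{-h})^k$. So~\eqref{eq:paths} yields
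\begin{equation}\label{eq:walk}
\log\|x_k\|_1\le\log s+\sum_{j<k/L}\big(Y_j+4hZ_j+Lne^{-h}-\eps L\big).
\end{equation}

A heavy interval forces a partial sum of modulus at least $h/2$. By Hoeffding's maximal inequality,
$\varpi:=\Prob(Z_j\ge1)\le2ne^{-h^2/(8L)}=2n^{1-K^2/8}$.
Restarting at the first time a heavy interval is completed gives $\Prob(Z_j\ge d)\le\varpi^d$, and so $\Ex Z_j\le2\varpi$. Since $h/L=1000K^2\eps/c_2^2$, a large absolute $K$ ensures $4h\,\Ex Z_j\le\eps L/4$. It also ensures $ne^{-h}\le e^{-h/2}\le\eps/4$.

The sum in~\eqref{eq:walk} is therefore a random walk with negative drift. Its supremum is finite almost surely, and has a law that does not depend on the strategy. Within a block, $\|x\|_1$ grows by a factor of at most $2^L$. Hence $P_L^{\eps,1/2}(se_1)\to0$ as $s\downarrow0$.
\end{proof}

The next example satisfies every assumption except Assumption~\ref{ass:lc}.

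\begin{exmp}[Fair Coins]\label{ex:coin}
Let $v\in\{0,1\}$ be a fair coin, $U=\{0,1\}$ and $N=\infty$. Take basis vectors $e_*$, $e_\dagger$ and $e_{\sigma,i}$, with $\sigma\in\{0,1\}$ and $0\le i\le d$, so that $n=2d+4$. Put $b=0$ and
\begin{gather*}
A(u,v)e_*=e_{u,0},\qquad A(u,v)e_{\sigma,i}=v\,e_{\sigma,i+1}+(1-v)\,e_{\sigma,0}\quad(i<d),\\
A(u,v)e_{1,d}=v\,e_\dagger,\qquad A(u,v)e_{0,d}=(1-v)\,e_\dagger,\qquad A(u,v)e_\dagger=0 .
\end{gather*}
Let $\|x\|$ be the modulus of the $e_\dagger$ coordinate, $X_u=\{\|x\|>1/2\}$ and $\eta\le1/2$. From $e_*$, whatever the gains, the adversary succeeds exactly when $u_0$ equals the coin that follows the first run of $d$ ones in $v_1,v_2,\ldots$. Thus $P_\infty(e_*)=1$. With preview $L$, this coin is visible at time $0$ with probability at most $L2^{-d}$. Hence $P_L^{\eps,\eta}(e_*)\le\frac12+L2^{-d}$, and reaching $3/4$ requires $L\ge2^{n/2-4}$.
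\end{exmp}

\section{Conclusion}

We considered affine inclusions that depend polynomially on log-concave inputs and have a safe set bounded in a seminorm. For them, knowledge of the entire future is worth no more than a small robustness margin and a preview logarithmic in the dimension, up to a factor close to one in probability. As a result, supermartingale barrier functions characterize robust safety against a clairvoyant adversary without convexity or concavity. The order $\eps^{-2}\log n$ of the preview is optimal. We do not claim that the dependence on $r$ or on $R/\eta$ is optimal, and our absolute constants are large. Reducing them, and finding tractable templates for buffered barriers, are natural next steps.

\appendix
\section{Measurability and Remez Functions}

\subsection{Measurability}\label{app:meas}

The event defining $P_\infty$ is a countable union of projections of Borel sets. It is therefore analytic and universally measurable. Likewise, the suprema of Borel functions in~\eqref{eq:super} and in $\lambda_k^B$ are universally measurable. The maximum of a usc function over a fixed compact metric space is usc in the remaining variables, and a Borel maximizer exists; see \cite[Chapter~7]{BS}. All the optimizing choices in this paper are selected in this way.

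\subsection{Proofs of Lemmas~\ref{lm:value} and~\ref{lm:tails}}\label{app:remez}

We use two published results, in the form given in \cite[Section~2 and inequality~(4)]{Fradelizi}.

\begin{thm}[Remez]
Let $\psi$ be a real polynomial of degree at most $r$ on an interval $I$, and let $E\subseteq I$ be Borel with $|E|>0$. Then $\sup_I|\psi|\le(4|I|/|E|)^r\sup_E|\psi|$.
\end{thm}

\begin{thm}[Nazarov, Sodin and Volberg~\cite{NSV}]\label{thm:nsv}
Let $\mu$ be a probability measure with a log-concave density, and let $S$ be a Borel set. Let $\tilde S$ be the set of points that lie on a segment $I$ with $|S\cap I|>|I|/2$. Then $1-\mu(\tilde S)\le(1-\mu(S))^2$.
\end{thm}

\begin{proof}[Proof of Lemma~\ref{lm:value}]
We first check~\eqref{eq:remez} for $f=\log|\psi|$, where $\psi$ has degree at most $r$. This is trivial if $\psi$ vanishes on $I$, so normalize $\sup_I|\psi|=1$. By the Remez inequality, the subset of $I$ where $|\psi|\le e^{-s}$ has length at most $4|I|e^{-s/r}\le8|E|e^{-s/r}$. Therefore
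\[
-\frac1{|E|}\int_E\log|\psi|\le\int_0^\infty\min\{1,8e^{-s/r}\}\,ds=r(1+\log8)\le\kappa .
\]

Inequality~\eqref{eq:remez} passes to pointwise suprema. The payoff $F$ is the supremum of $\log|\chi(y_q)|$ over the linear functionals $\chi$ dominated by $\|\cdot\|$. Thus $F$, which is usc, has the stated property, and maximizing over a choice preserves it.

It remains to consider averaging over an input. Every value is bounded above by a constant plus $r\sum_t\log(1+\|v_t\|_2)$, where the sum runs over the revealed inputs. Each summand is integrable under a log-concave law. By Fatou's lemma, averaging preserves upper semicontinuity. By Tonelli's theorem it preserves~\eqref{eq:remez}, since the supremum of an average is at most the average of the suprema. Backward induction completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tails}]
Put $\phi(s)=\Prob(Y>s)$. For $S=\{f\le s\}$, inequality~\eqref{eq:remez} with $E=S\cap I$ shows that $\tilde S\subseteq\{f\le s+\kappa\}$. Theorem~\ref{thm:nsv} gives
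\begin{equation}\label{eq:double}
\phi(s+\kappa)\le\phi(s)^2\qquad\text{for all real } s .
\end{equation}
Hence $\phi(s)\le\Prob(Y>-\infty)^{2^i}$ for all $i$, so $Y$ is either $-\infty$ almost surely or finite almost surely. Assume the latter, and let $M$ be a median of $Y$.

Let $i\ge0$ be an integer. By~\eqref{eq:double}, $\phi(M+i\kappa)\le2^{-2^i}\le2^{-i}$. If $s<M-i\kappa$, then $\phi(s)^{2^i}\ge\phi(s+i\kappa)\ge1/2$, and so $1-\phi(s)\le2^{-i}$. Thus
\[
\Prob(|Y-M|>i\kappa)\le\min\{1,2^{1-i}\},\qquad\text{and hence}\qquad\Ex|Y-M|\le3\kappa .
\]
Since $e^{1/2}<2$, it follows that $\Ex[(Y-\Ex Y)^2e^{|Y-\Ex Y|/(2\kappa)}]$ is at most an absolute constant times $\kappa^2$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ now gives~\eqref{eq:mgf}.

Let $s\ge\Ex Y$. Then $s+3\kappa\ge M$, so $\phi\le1/2$ on $[s+3\kappa,\infty)$. By~\eqref{eq:double}, $\phi(s+(3+i)\kappa)\le2^{-i}\phi(s)$ for all $i\ge0$. Consequently,
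\[
\Ex\big[e^{p(Y-s)};\,Y>s\big]\le\phi(s)\Big(e^{3/2}+\sum_{i\ge0}e^{(4+i)/2}2^{-i}\Big).
\]
The series converges, which proves~\eqref{eq:over}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGR} A.~Abate, M.~Giacobbe, and D.~Roy. Quantitative supermartingale certificates. In \emph{Computer Aided Verification}, 2025.

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\bibitem{BN} V.~D. Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM Journal on Matrix Analysis and Applications}, 27(1), 2005.

\bibitem{BSS} D.~B. Brown, J.~E. Smith, and P.~Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research}, 58(4), 2010.

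\bibitem{EMM} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2020.

\bibitem{Fradelizi} M.~Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electronic Journal of Probability}, 14, 2009. Numbering as in arXiv:0807.0080.

\bibitem{GS} M.~Ghanbarpour and S.~Sankaranarayanan. Characterization of safety in stochastic difference inclusions using barrier functions. arXiv:2508.20204, 2025.

\bibitem{GST} S.~Grammatico, A.~Subbaraman, and A.~R. Teel. Discrete-time stochastic control systems: a continuous Lyapunov function implies robustness to strictly causal perturbations. \emph{Automatica}, 49(10), 2013.

\bibitem{KZ} F.~Klein and M.~Zimmermann. How much lookahead is needed to win infinite games? arXiv:1412.3701, 2014.

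\bibitem{Kushner} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{Lin} Y.~Lin, Y.~Hu, G.~Shi, H.~Sun, G.~Qu, and A.~Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{LO} Z.~Liu and N.~Ozay. Quantifying the value of preview information for safety control. arXiv:2303.10660, 2023.

\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3), 1986.

\bibitem{NSV} F.~Nazarov, M.~Sodin, and A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. \emph{St.~Petersburg Mathematical Journal}, 14(2), 2003.

\bibitem{PJP} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Transactions on Automatic Control}, 52(8), 2007.

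\bibitem{THS} A.~R. Teel, J.~P. Hespanha, and A.~Subbaraman. A converse Lyapunov theorem and robustness for asymptotic stability in probability. \emph{IEEE Transactions on Automatic Control}, 59(9), 2014.

\bibitem{Xue} B.~Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973, 2026.

\bibitem{XO} B.~Xue and C.-H.~L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318, 2026.

\end{thebibliography}

\end{document}
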